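# Lower bounds on the dimension of superadditive duals in inverse integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Schaefer's linear program for inverse integer programming has one dual variable for each lattice point between the origin and the right-hand side. We ask how many variables are needed when the dual function is drawn from a linear space that is chosen before the objective. For every right-hand side, half of them suffice, and half are necessary for some instance with polylogarithmically many columns. An exponential bound survives approximation. For every fixed $k\ge 6400$ there are set packing instances with $m$ rows, $O(m)$ columns and at most $k$ ones per column on which certifying optimality within a factor $k/6400$ requires dimension $2^{\Omega(m)}$. Linear functions, which have dimension $m$, achieve the factor $k$.

**Keywords** Inverse optimization · Superadditive duality · Basis functions · Set packing · Rank lower bounds

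## 1 Introduction

We study the number of dual variables needed to describe the objectives for which a given solution $x^0$ of a packing integer program is optimal. Schaefer [12] described these objectives by tabulating a superadditive dual function. He observed that the constraints of the resulting linear program can be generated as needed, but that the exponential number of variables would still confine the method to small instances. Linear programs for Markov decision processes have the same difficulty. The usual remedy there is to write the unknown function as a linear combination of a few basis functions [2]. We show how little this remedy can achieve in the worst case. The basis functions may be arbitrary, and may depend on the constraints and on $x^0$, but not on the objective.

Section 3 determines the worst-case number of basis functions exactly, for every right-hand side. Section 4 contains the main result. For set packing with a large fixed column size, subexponentially many basis functions improve on the worst-case guarantee of linear programming duality by at most a constant factor. No complexity assumption is used.

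The closest earlier results concern prices in combinatorial auctions. Nisan [9] and Nisan and Segal [10] proved exponential lower bounds on the information needed to certify optimal or approximately optimal packings. Their bounds allow nonlinear encodings, but they need exponentially many columns, since otherwise the objective itself is a short message. Our main bound is exponential in the number of columns as well as the number of rows. Roughgarden and Talgam-Cohen [11] treat succinct instances, and rule out certain classes of prices under complexity assumptions. Lower bounds for extended formulations [3,5] do not answer our question, because a formulation with few basis functions may retain exponentially many inequalities. Indeed, matchings need exponentially many basis functions even though their optimality can be tested by a compact linear program [15].

## 2 Preliminaries

We use the setting of [12], with no side constraints on the objective. Let $b\in\mathbb Z^m$ be positive and let $\hat B=\{\beta\in\mathbb Z^m: 0\le\beta\le b\}$. Let $A$ have nonzero columns $a_1,\dots,a_n\in\hat B$. For $d\in\mathbb R^n_+$, the problem $IP(d)$ is
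$$\max\{d^Tx: Ax\le b,\ x\in\mathbb Z^n_+\}.$$
An *instance* consists of $A$, $b$ and a feasible $x^0$. Its set of *inverse-feasible* objectives is
$$D^*=\{d\in\mathbb R^n_+: x^0 \text{ is optimal for } IP(d)\}.$$
If $b=\mathbf 1$, we speak of *set packing* and identify vectors in $\hat B$ with sets of rows.

A function $\phi:\hat B\to\mathbb R_+$ is *dual feasible* for $d$ if $\phi(0)=0$, $\phi(a_j)\ge d_j$ for all $j$, and
$$\phi(\beta_1)+\phi(\beta_2)\le\phi(\beta_1+\beta_2)\qquad\text{whenever }\beta_1,\beta_2,\beta_1+\beta_2\in\hat B.$$
Such a function is nondecreasing, and
$$d^Tx\le\phi(\beta)\qquad\text{whenever } x\in\mathbb Z^n_+,\ Ax\le\beta\in\hat B.\tag{1}$$

**Theorem 1** (Schaefer [12, Theorem 2]) *A vector $d\in\mathbb R^n_+$ lies in $D^*$ if and only if some dual feasible $\phi$ has $\phi(b)=d^Tx^0$.*

The inverse problem asks for a point of $D^*$ nearest to a target $d^0$ in the $L_1$ or $L_\infty$ norm. Theorem 1 turns it into a linear program in $(d,\phi)$.

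A *price space* is a linear subspace $L\subseteq\mathbb R^{\hat B}$. The *restricted program* is Schaefer's linear program with the added requirement $\phi\in L$. It represents $\phi$ by $\dim L$ variables. The members of a basis of $L$ need not be superadditive or efficiently computable, and their coefficients may have either sign.

We say that $L$ *certifies $d$ within $\alpha$* if some $\phi\in L$ is dual feasible for $d$ and has $\phi(b)\le\alpha\,d^Tx^0$. The space is *$\alpha$-approximate* if this holds for all $d\in D^*$, and *exact* if it is $1$-approximate. The restricted program returns the correct distance for every target if and only if $L$ is exact.

## 3 Minimizing the dimension of exact price spaces

Define the space of *symmetric* functions
$$L_{\rm sym}=\{\phi: \phi(0)=0,\ \ \phi(\beta)+\phi(b-\beta)=\phi(b)\ \ \forall\beta\in\hat B\}.$$
Call $f:\hat B\to\mathbb R$ *odd* if $f(b-\beta)=-f(\beta)$ for all $\beta$. The map $f\mapsto f-f(0)$ is a bijection from the odd functions onto $L_{\rm sym}$, with inverse $\phi\mapsto\phi-\phi(b)/2$. Hence
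$$\dim L_{\rm sym}=\lfloor|\hat B|/2\rfloor .$$

**Theorem 2** *Let $b\in\mathbb Z^m$ be positive.*

(a) *The space $L_{\rm sym}$ is exact for every instance with right-hand side $b$.*

(b) *There is an instance with right-hand side $b$ and at most $(1+2\log_2|\hat B|)^5$ columns for which every exact price space contains $L_{\rm sym}$.*

Part (a) is the classical symmetry of undominated dual functions, which goes back to Gomory [6]. The content of the theorem is part (b), whose proof uses Gomory's subadditive functions on a cyclic group.

*Proof* (a) Let $d\in D^*$. The dual feasible functions with $\phi(b)=d^Tx^0$ form a nonempty compact set. Choose one that maximizes $\sum_\beta\phi(\beta)$, and fix a nonzero $\gamma\in\hat B$. For $\varepsilon>0$, the function
$$\phi_\varepsilon(\beta)=\max\{t(\phi(\gamma)+\varepsilon)+\phi(\beta-t\gamma): t\in\mathbb Z_+,\ t\gamma\le\beta\}$$
is dual feasible, is at least $\phi$, and exceeds $\phi$ at $\gamma$. By the choice of $\phi$ we have $\phi_\varepsilon(b)>\phi(b)$. Letting $\varepsilon\to0$ gives some $t\ge1$ with $t\phi(\gamma)+\phi(b-t\gamma)\ge\phi(b)$. Therefore
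$$\phi(b-\gamma)\ge(t-1)\phi(\gamma)+\phi(b-t\gamma)\ge\phi(b)-\phi(\gamma).$$
Superadditivity gives the reverse inequality, so $\phi\in L_{\rm sym}$.

(b) We first encode $\hat B$ by short strings, in a way that respects complementation.

**Lemma 1** *There are an integer $T\le\log_2|\hat B|$, an injection $u:\hat B\to\{0,1,2\}^T$, and at most $2T$ nonzero vectors in $\hat B$, called atoms, with the following properties.*

1. *$u(0)=0$, and $u(\beta)+u(b-\beta)=2\cdot\mathbf 1$ for all $\beta$.*
2. *$u(\beta_1)+u(\beta_2)\le_{\rm lex}u(\beta_1+\beta_2)$ whenever $\beta_1+\beta_2\le b$.*
3. *Every $\beta\in\hat B$ is a sum of atoms whose images under $u$ add up to $u(\beta)$.*

*Proof of Lemma 1* It suffices to treat $m=1$, since the encodings of the coordinates can be concatenated. We use induction on $b$, starting from the empty string for $b=0$. For $b\ge1$, put $w=\lfloor b/2\rfloor+1$ and $b'=b-w$. Let $u'$ be the encoding for $b'$, and set
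$$u(\beta)=\begin{cases}(0,u'(\beta))&\text{if }2\beta<b,\\ (1,\dots,1)&\text{if }2\beta=b,\\ (2,u'(\beta-w))&\text{if }2\beta>b.\end{cases}$$
The atoms are those for $b'$, together with $w$ and, if $b$ is even, $b/2$. The bound on $T$ follows from $b'+1\le(b+1)/2$. Injectivity and properties 1 and 3 follow directly by induction.

For property 2 we may assume $\beta_1\ge\beta_2>0$. There are three cases.

- If $2\beta_1>b$, both sides begin with $2$. Apply induction to $\beta_1-w$ and $\beta_2$.
- If $2\beta_1=b$, the right side begins with $2$. Either the left side begins with $1$, or $\beta_2=b/2$ and equality holds.
- If $2\beta_1<b$, the left side begins with $0$. Either the right side begins with a positive digit, or $\beta_1+\beta_2\le b'$ and induction applies. □

The columns of our instance are $b$ and all nonzero vectors of $\hat B$ that are sums of at most five atoms. There are at most $(2T+1)^5$ of them. The solution $x^0$ consists of one copy of the column $b$. Let $L$ be exact for this instance.

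Put $\psi(\beta)=\sum_{t=1}^T5^{T-t}u_t(\beta)$. The entries of $u(\beta_1+\beta_2)-u(\beta_1)-u(\beta_2)$ are at least $-4$. By property 2,
$$\psi(\beta_1+\beta_2)-\psi(\beta_1)-\psi(\beta_2)\ge1\quad\text{unless}\quad u(\beta_1+\beta_2)=u(\beta_1)+u(\beta_2).\tag{2}$$

Fix $c\in\mathbb Z_5^T$ with $\sigma=\sum_tc_t\ne0$. Let $\Theta$ be the linear space of functions $\theta:\mathbb Z_5\to\mathbb R$ with $\theta(0)=0$ and $\theta(r)+\theta(2\sigma-r)=\theta(2\sigma)$ for all $r$. Call $\theta\in\Theta$ *admissible* if $\theta(2\sigma)=1$ and its values outside $\{0,2\sigma\}$ lie in $[1/3,2/3]$. Within the hyperplane $\theta(2\sigma)=1$ of $\Theta$, the admissible functions form a neighborhood of the function whose remaining values all equal $1/2$. They therefore span $\Theta$.

An admissible $\theta$ satisfies $\theta(r+r')\le\theta(r)+\theta(r')$. This is an equality if $r=0$, $r'=0$ or $r+r'=2\sigma$. Otherwise $2/3$ lies between the two sides.

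For admissible $\theta$ and $M\in\{1,2\}$, define
$$\phi(\beta)=M\psi(\beta)-\theta(c\cdot u(\beta)).\tag{3}$$
This function is symmetric by property 1. It is nonnegative because $\psi(\beta)\ge1$ for $\beta\neq0$. It is superadditive by (2), since $\theta$ is subadditive with values in $[0,1]$. By Theorem 1, the objective $d_j=\phi(a_j)$ lies in $D^*$. Hence $L$ contains a function $\phi'$ that is dual feasible for $d$ and has $\phi'(b)=\phi(b)$.

We claim that $\phi'=\phi$. Write $\beta$ as a sum of atoms as in property 3. By property 2, $u$ is also additive on every subcollection of these atoms. Any five elements of $\mathbb Z_5$ contain a nonempty subcollection with sum zero. We can therefore split the atoms into groups of size at most five, with sums $\gamma_1,\dots,\gamma_s$, so that $c\cdot u(\gamma_i)=0$ for all $i<s$. Each $\gamma_i$ is a column, and so
$$\phi'(\beta)\ge\sum_i\phi(\gamma_i)=\phi(\beta).$$
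The same holds at $b-\beta$. Since
$$\phi'(\beta)+\phi'(b-\beta)\le\phi'(b)=\phi(\beta)+\phi(b-\beta),$$
the claim follows.

Thus $L$ contains (3) for both values of $M$. It therefore contains $\beta\mapsto\theta(c\cdot u(\beta))$ for every admissible $\theta$, and hence for every $\theta\in\Theta$. Let $\omega$ be a primitive fifth root of unity and put $v(\beta)=u(\beta)-\mathbf 1$. The choice $\theta(r)=\operatorname{Im}\omega^{r-\sigma}-\operatorname{Im}\omega^{-\sigma}$ shows that
$$f_c-f_c(0)\in L,\qquad\text{where } f_c(\beta)=\operatorname{Im}\omega^{c\cdot v(\beta)}.$$

It remains to show that the functions $f_c$ with $\sum_tc_t\ne0$ span the odd functions. For fixed $c_2,\dots,c_T$, four values of $c_1$ are allowed. By the Vandermonde determinant, the corresponding functions $\omega^{c_1v_1}$ span all functions of $v_1\in\{-1,0,1\}$. Hence the allowed characters $\omega^{c\cdot v}$ span all complex functions on $\{-1,0,1\}^T$. Their imaginary parts therefore span all real functions $F$ with $F(-v)=-F(v)$. Finally, $v$ is injective and $v(b-\beta)=-v(\beta)$, so every odd function on $\hat B$ has the form $F\circ v$. □

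Exponential dimension can be necessary even when $D^*$ has a small extended formulation.

**Proposition 1** *Let $A$ be the node-edge incidence matrix of the complete graph on $2h+1$ nodes, let $b=\mathbf 1$, and let $x^0$ be a matching with $h$ edges. Every exact price space has dimension at least $2^h-1$.*

*Proof* Let the edges of $x^0$ be $\{i,-i\}$ for $1\le i\le h$, so that node $0$ is exposed. For nonempty $I\subseteq\{1,\dots,h\}$, put $W=I\cup(-I)\cup\{0\}$. Let $d$ be the indicator vector of the edges inside $W$. Then $d\in D^*$ and $d^Tx^0=|I|$.

Let $\phi_I$ be dual feasible with $\phi_I(\mathbf 1)=|I|$. By (1), $\phi_I(S)\ge\lfloor|S\cap W|/2\rfloor$ for every node set $S$. These lower bounds for $S$ and its complement add up to $|I|$, so equality holds. Thus
$$\phi_I(S\cup\{0\})-\phi_I(S)=\tfrac12\big(1-(-1)^{|S\cap I|}\big)\qquad\forall S\subseteq\{1,\dots,h\}.$$
As $I$ varies, the right sides are linearly independent functions of $S$. Hence the $\phi_I$ are linearly independent. □

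For comparison, add one node joined to all others by edges of weight zero. Then $D^*$ is a section of the cone of objectives for which a given perfect matching is optimal. That cone has an extended formulation of polynomial size, by the result of Ventura and Eisenbrand [15] and linear programming duality; see also [16].

## 4 Bounding the dimension of approximate price spaces

The proofs in Section 3 force the dual function to take prescribed values. This is not possible once a large error is allowed. We now turn to set packing, where the following standard bound is the benchmark.

**Proposition 2** *For a set packing instance with at most $k$ ones per column, the $m$-dimensional space of linear functions is $\min\{k,2\sqrt m\}$-approximate.*

*Proof* Let $d\in D^*$ and build a packing greedily, in order of nonincreasing weight. Give each covered row the weight of the column covering it as its price, and give the other rows price zero. Every column meets a chosen column of at least its own weight. The prices are therefore dual feasible, and their total is at most $k\,d^Tx^0$.

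For the second bound, apply this construction to the columns with at most $\sqrt m$ ones, and then raise each price by $d^Tx^0/\sqrt m$. This covers the remaining columns, because $d_j\le d^Tx^0$. □

**Theorem 3** *Let $\kappa\ge1$ be an integer and put $c=(16(\kappa+4))^{-2}$. Let $k\ge1/c$ and $m\ge k^{3+1/\kappa}/c$ be integers. There are a set packing instance with $m$ rows, at most $mk^{2\kappa+7}$ columns and at most $k$ ones per column, and a probability distribution on its set $D^*$, such that every price space $L$ satisfies*
$$\Pr_d\big[L\text{ certifies }d\text{ within }ck\big]\le(\dim L)\,2^{-cm/k^{3+1/\kappa}}.$$
*In particular, every $ck$-approximate price space has dimension at least $2^{cm/k^{3+1/\kappa}}$.*

The proof constructs many partitions of the rows into $p$ parts, where $p$ is proportional to $k$. An objective and a partition together determine a word. When this word lies in the $i$th of $p$ cosets of a linear code, the $i$th part is worth a constant fraction of the optimum. The cosets are far apart, which keeps the optimum small. However, a bounded matrix of low rank cannot detect membership in a coset. A small price space must therefore charge a high average price for all $p$ parts.

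Several ingredients are adapted from other settings. Random constraints based on linear codes are used for integrality gaps by Tulsiani [14]. Representing local assignments by conflicting objects is due to Feige et al. [4], and was developed for set packing by Hazan, Safra and Schwartz [7]. Enforcing consistency by lines of an affine plane follows Lee, Svensson and Thiery [8]. Lemma 4 is a version of Sherstov's pattern matrix method [13]. We prove everything that we use from these sources.

*Proof* Put $K=2\kappa+4$, so that $c=1/(64(K+4)^2)$. By Bertrand's postulate there is a prime $p$ with
$$\frac{k}{2(K+4)}<p\le\frac{k}{K+4}.$$
In particular $p>32(K+4)$. Define
$$N=\Big\lfloor\frac{m}{(K+4)p^3}\Big\rfloor,\qquad k_0=(K+4)p,\qquad U=k_0N,\qquad\tau=\frac{N}{800\,p^{1/\kappa}}.$$
Since $N\ge m/(2k^3)$ and $c\le1/6400$,
$$\tau\ge\frac{m}{1600\,k^{3+1/\kappa}}\ge4.\tag{4}$$

We use the bound $\binom at\le(3a/t)^t$ and the following observation. Reveal, one at a time, some values of a uniformly random $p$-to-one map onto a set of size $M$. Call a value a *repeat* if it has appeared before. If at most $j$ distinct values have appeared so far, the next value is a repeat with conditional probability at most $j/M$.

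*The code.* Let $E=\{1,\dots,pN\}$ and $V=(\mathbb F_p^3)^E$. For $w\in V$, let $|w|$ be the number of $e\in E$ with $w_e\ne0$. Define
$$H(\sigma_1,\dots,\sigma_K)=\sum_{l=1}^K\sigma_l\,(1,l,l^2)\in\mathbb F_p^3.$$
Given $p$-to-one maps $h_1,\dots,h_K:E\to\{1,\dots,N\}$, let $C\subseteq V$ be the subspace of all words
$$\big(H(\pi_{1,h_1(e)},\dots,\pi_{K,h_K(e)})\big)_{e\in E},\qquad\pi\in\mathbb F_p^{K\times N}.\tag{5}$$
Thus $|C|\le p^{KN}$.

**Lemma 2** *The maps $h_l$ can be chosen so that $|w|>\tau$ for every nonzero $w\in C^\perp$.*

*Proof of Lemma 2* Choose the maps independently and uniformly. Suppose that $w\in C^\perp$ has support $Q$ of size $t\ge1$. For every $l$ and $v$,
$$\sum_{e\in Q:\ h_l(e)=v}w_e\cdot(1,l,l^2)=0.$$
A nonzero polynomial of degree at most two has at most two roots. So for each $e\in Q$ there are at least $K-2$ indices $l$ for which another element of $Q$ has the same image under $h_l$. If each $h_l$ is revealed on $Q$, there are therefore at least $(K-2)t/2=(\kappa+1)t$ repeats in total.

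For $1\le t\le\tau$, the probability that some set $Q$ of size $t$ has this many repeats is at most
$$\Big(\frac{3pN}{t}\Big)^t2^{Kt}\Big(\frac tN\Big)^{(\kappa+1)t}=\Big(48p\Big(\frac{4t}{N}\Big)^\kappa\Big)^t\le4^{-t}.$$
These probabilities sum to less than one. □

Fix such maps. Next we choose the cosets.

**Lemma 3** *There are $g^1,\dots,g^p\in V$ such that, for all $z\in V$ and all choices of $z^i\in g^i+C$, at most $U$ pairs $(i,e)$ satisfy $z^i_e=z_e$.*

*Proof of Lemma 3* Choose the $g^i$ independently and uniformly. Fix $p$ words of $C$ and add them to the $g^i$ to obtain $z^1,\dots,z^p$. The symbols $z^i_e$ are independent and uniform in $\mathbb F_p^3$.

Let $R$ count the pairs $(i,e)$ such that $z^i_e=z^{i'}_e$ for some $i'<i$. Reveal the symbols in order of increasing $i$. Each pair is counted with conditional probability at most $p^{-2}$, so
$$\mathbb E\,p^R\le(1+1/p)^{p^2N}<p^{pN}.$$
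Markov's inequality gives $\Pr[R\ge(K+1)pN]<p^{-KpN}$. There are at most $p^{KpN}$ choices of the words of $C$. Hence for some $g^1,\dots,g^p$ we have $R<(K+1)pN$ for all of these choices.

For any $z$ and $e$, all but at most one of the pairs $(i,e)$ with $z^i_e=z_e$ are counted by $R$. The total number of such pairs is thus at most $pN+R\le U$. □

*The rank bound.* Objectives will be indexed by $\xi=(s,s')\in V\times V$, and partitions by $\eta=(y,\lambda)\in V\times\mathbb F_p^E$. They determine a word $\zeta=\zeta(\xi,\eta)\in V$ by
$$\zeta_e=s_e+\lambda_es'_e+y_e.$$
From now on, expectations are over independent uniform $\xi$ and $\eta$. The word $\zeta$ is uniform and independent of $\xi$.

**Lemma 4** *If a real matrix $\Phi(\xi,\eta)$ has rank at most $r$, then for every $g\in V$,*
$$\big|\mathbb E[\Phi\mid\zeta\in g+C]-\mathbb E\Phi\big|^2\le r\,p^{-\tau}\,\mathbb E[\Phi^2].$$

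*Proof of Lemma 4* Let $\omega$ be a primitive $p$th root of unity. Sums over $w$ will range over $C^\perp\setminus\{0\}$. Put
$$W(\xi,\eta)=\sum_w\omega^{w\cdot(\zeta-g)}=\frac{|V|}{|C|}\,\mathbf 1[\zeta\in g+C]-1.$$
The difference to be bounded is $\mathbb E[W\Phi]$.

For a function $f(\eta)$, write $f_w(\lambda)=\mathbb E_y[f(y,\lambda)\omega^{w\cdot y}]$. Then
$$\mathbb E_\eta[Wf]=\sum_w\omega^{w\cdot(s-g)}\ \mathbb E_\lambda\Big[f_w(\lambda)\,\omega^{\sum_e\lambda_ew_e\cdot s'_e}\Big].$$
Take the squared modulus. Averaging over $s$ removes the cross terms between different $w$. Averaging over $s'$ then gives
$$\begin{aligned}\mathbb E_\xi\big|\mathbb E_\eta[Wf]\big|^2&=\sum_w\mathbb E_{\lambda,\lambda'}\Big[f_w(\lambda)\overline{f_w(\lambda')}\ \mathbf 1[\lambda_e=\lambda'_e\text{ whenever }w_e\ne0]\Big]\\&\le\sum_wp^{-|w|}\,\mathbb E_\lambda|f_w(\lambda)|^2\ \le\ p^{-\tau}\,\mathbb E|f|^2.\end{aligned}$$
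The first inequality uses $|aa'|\le(|a|^2+|a'|^2)/2$. The second uses Lemma 2 and Parseval's identity.

Now take a singular value decomposition $\Phi=\sum_j\mu_jq_j(\xi)f^{(j)}(\eta)$ with at most $r$ terms, where $\mu_j\ge0$ and both families are orthonormal for the uniform measures. By the estimate above and the Cauchy–Schwarz inequality,
$$|\mathbb E[W\Phi]|\le p^{-\tau/2}\sum_j\mu_j\le p^{-\tau/2}\Big(r\sum_j\mu_j^2\Big)^{1/2}.$$
Since $\sum_j\mu_j^2=\mathbb E[\Phi^2]$, the lemma follows. □

*The constraint matrix.* A *cell* is a pair $(i,e)$ with $1\le i\le p$ and $e\in E$. We form two kinds of *registers*, each containing exactly $p$ cells.

- For each $i\le p$, $l\le K$ and $v\le N$, a *private* register of $i$ contains the cells $(i,e)$ with $h_l(e)=v$.
- For each $e\in E$, four *shared* registers each contain the cells $(1,e),\dots,(p,e)$.

Every cell lies in $K+4$ registers, and there are $U$ registers in all. In each register, number its cells by the elements of $\mathbb F_p$. Give each register its own $p^2$ rows, identified with the plane $\mathbb F_p^2$. This uses $p^2U\le m$ rows. Any remaining rows of $A$ are zero.

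There is one *main column* for each cell and each way of labeling the registers of that cell by elements of $\mathbb F_p$. In a register where the cell has number $o$ and the label is $a$, the column contains the line $\{(t,at+o):t\in\mathbb F_p\}$. There are $p^{K+6}N$ main columns, and each has $k_0\le k$ ones.

Lines of different slopes meet, and distinct lines of the same slope do not. It follows that
$$\begin{gathered}\text{two main columns are disjoint if and only if their cells differ}\\ \text{and their labels agree in every common register.}\end{gathered}\tag{6}$$
The remaining columns, which make up $x^0$, come from the next lemma.

**Lemma 5** *The $p^2U$ register rows can be partitioned into $pU$ blocks of size $p$ so that any $t\le U$ pairwise disjoint main columns meet at least $tp/16$ blocks.*

*Proof of Lemma 5* Assign rows to blocks by a uniformly random $p$-to-one map. Fix $t\ge1$ disjoint main columns and reveal the blocks of their $tk_0$ rows. If fewer than $tp/16$ blocks appear, there are at least $tk_0/2$ repeats, all occurring while fewer than $tp/16$ blocks have appeared. This has probability at most
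$$2^{tk_0}\Big(\frac{t}{16U}\Big)^{tk_0/2}=2^{-tk_0}\Big(\frac tU\Big)^{tk_0/2}.$$
There are at most $(3p^{K+6}N/t)^t\le(p^{K+5}U/t)^t$ choices of the columns. Since $t\le U$ and $2^p\ge p^2$, the product of these two bounds is at most $(p^{K+5}2^{-k_0})^t\le4^{-t}$. The sum over $t$ is less than one. □

Add the blocks as columns, and let $x^0$ select exactly these columns. The total number of columns is at most $2p^{K+6}N\le mk^{K+3}=mk^{2\kappa+7}$.

*The objectives.* Consider a main column at cell $(i,e)$. Write its private labels as $\sigma\in\mathbb F_p^K$ and its four shared labels as $(\bar y,\bar\lambda)\in\mathbb F_p^3\times\mathbb F_p$. Call the column *good* for $\xi=(s,s')$ if
$$g^i_e+H(\sigma)=s_e+\bar\lambda s'_e+\bar y.\tag{7}$$
Let $d^\xi$ give weight $1$ to good columns, $0$ to the other main columns, and $16/p$ to blocks. Then $(d^\xi)^Tx^0=16U$. The distribution in the theorem is that of $d^\xi$ for uniform $\xi$.

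We check that $d^\xi\in D^*$. Suppose that a packing contains $t$ good columns. By (6), they lie at distinct cells and label the registers consistently. Label the unused registers arbitrarily. The private labels of $i$ give a word of $C$ through (5), and adding $g^i$ gives $z^i\in g^i+C$. The shared labels give some $\eta$.

By (7), $z^i_e=\zeta(\xi,\eta)_e$ at each of the $t$ cells. Lemma 3 therefore gives $t\le U$. By Lemma 5, the value of the packing is at most
$$t+\frac{16}{p}\Big(pU-\frac{tp}{16}\Big)=16U.$$
Hence $x^0$ is optimal.

*The partitions.* For $\eta=(y,\lambda)$, label the four shared registers of each $e$ by $(y_e,\lambda_e)$. Let $\beta^{i,\eta}$ consist of the following rows:

- all rows of the private registers of $i$;
- in each shared register of each $e$, the line determined by the cell $(i,e)$ and the label of the register.

For fixed $\eta$, the sets $\beta^{1,\eta},\dots,\beta^{p,\eta}$ are disjoint. Every dual feasible $\phi$ therefore satisfies
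$$\sum_{i=1}^p\phi(\beta^{i,\eta})\le\phi(\mathbf 1).\tag{8}$$

Suppose that $\zeta(\xi,\eta)\in g^i+C$, and choose $\pi$ representing $\zeta-g^i$ in (5). For each $e$, take the column at $(i,e)$ with private labels given by $\pi$ and shared labels given by $\eta$. These $pN$ columns are good, disjoint, and contained in $\beta^{i,\eta}$. By (1), every $\phi$ that is dual feasible for $d^\xi$ satisfies
$$\phi(\beta^{i,\eta})\ge pN\qquad\text{whenever }\zeta(\xi,\eta)\in g^i+C.\tag{9}$$

*The dimension of $L$.* Let $L$ certify $d^\xi$ within $ck$ for a fraction $\rho>0$ of all $\xi$. For each such $\xi$, choose a certifying function $\phi_\xi\in L$. For the other $\xi$, put $\phi_\xi=0$. Since $ck\le p/(32(K+4))$,
$$\phi_\xi(\mathbf 1)\le16ckU\le p^2N/2.$$

The matrix $\Phi_i(\xi,\eta)=\phi_\xi(\beta^{i,\eta})$ has rank at most $\dim L$, and its entries lie in $[0,p^2N/2]$. By (8), some index $i$ satisfies
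$$\mathbb E\Phi_i\le\rho pN/2,\qquad\text{and hence}\qquad\mathbb E[\Phi_i^2]\le\rho p^3N^2/4.$$
On the other hand, $\xi$ is independent of $\zeta$, so (9) gives
$$\mathbb E[\Phi_i\mid\zeta\in g^i+C]\ge\rho pN.$$
Lemma 4 now yields
$$(\rho pN/2)^2\le(\dim L)\,p^{-\tau}\rho p^3N^2/4,$$
that is, $\rho\le(\dim L)\,p^{1-\tau}$. By (4), $p^{\tau-1}\ge2^\tau\ge2^{cm/k^{3+1/\kappa}}$. This proves the theorem. □

Taking $\kappa=1$ and $k$ fixed gives the statement in the abstract. The factor $k/6400$ is best possible up to a constant by Proposition 2. For fixed $k$, the exponent $\Omega(m)$ is best possible up to a constant because $|\hat B|=2^m$. Letting $k$ grow gives a polynomial gap.

**Corollary 1** *Fix $0<\varepsilon<1/3$. For all sufficiently large $m$, there is a set packing instance with $m$ rows and $m^{O(1/\varepsilon)}$ columns for which every $m^{1/3-\varepsilon}$-approximate price space has dimension at least $2^{m^{2\varepsilon}}$.*

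*Proof* Apply Theorem 3 with $\kappa=\lceil1/\varepsilon\rceil$ and $k=\lceil m^{1/3-\varepsilon}/c\rceil$. For fixed $\varepsilon$, we have $cm/k^{3+1/\kappa}=\Omega(m^{8\varepsilon/3})$. □

For the inverse problem itself, Theorem 3 has the following consequence.

**Corollary 2** *For the instance of Theorem 3, suppose that $\dim L<2^{cm/k^{3+1/\kappa}}$. Then there is a target $d^0\in D^*$ such that every objective feasible for the restricted program increases or decreases some positive coefficient of $d^0$ by a factor greater than $\sqrt{ck}$.*

*Proof* Take $d^0=d^\xi$ that $L$ does not certify within $ck$, and put $\nu=\sqrt{ck}$. Suppose that $(d,\phi)$ is feasible for the restricted program and that $d^0_j/\nu\le d_j\le\nu d^0_j$ whenever $d^0_j>0$. Then $\nu\phi\in L$ is dual feasible for $d^0$. Since $d^0$ is positive on the support of $x^0$,
$$\nu\phi(\mathbf 1)=\nu\,d^Tx^0\le ck\,(d^0)^Tx^0.$$
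This contradicts the choice of $d^0$. □

Thus the restricted program must distort a target that needed no change.

## 5 Conclusions

A linear change of variables, fixed before the target is known, can remove half of the dual variables in Schaefer's formulation, and in the worst case no more. For set packing with a large fixed column size $k$, exponentially many variables are needed even to certify optimality within a small constant multiple of $k$. These results do not cover nonlinear parametrizations of the dual function, or basis functions generated after the target is seen.

With polynomially many columns, subexponential dimension $2^{m^{o(1)}}$ cannot guarantee the factor $m^{1/3-\varepsilon}$ for set packing, while linear functions guarantee $2\sqrt m$. We have not determined the correct exponent between $1/3$ and $1/2$. It would also be interesting to know whether the mixed-integer formulations surveyed in [1] obey similar bounds.
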